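# Testing one edge against a known null is polynomially equivalent to entrywise estimation of sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse Gaussian Graphical Model (GGM) can be estimated from a number of samples logarithmic in the dimension, whatever its condition number, but no polynomial-time algorithm is known to do so. Russo [Rus21] looked for an information-computation gap in a simpler problem, that of testing a known precision matrix against a sparse perturbation. He suggested that this problem may be too easy to exhibit the gap.

We prove that one such test is as hard as entrywise estimation, up to polynomial factors. The null is given as input and has maximum degree three. The alternative is a sparse rank-one update that creates an edge of strength $1/2$ at a known location. The other edges it creates may be arbitrarily weak.

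Suppose that a tester for sparsity $2d+2$, in a polynomially larger dimension, uses $m$ samples. We then estimate all partial correlations of any unknown $d$-sparse GGM on $p$ variables, with spectrum in $[2^{-L},2^L]$, to accuracy $\kappa$ from $O(\log(pL)/\kappa^2)+\tilde O(m^6/\kappa)$ samples. The overhead in time is polynomial in the real-RAM model. Both problems are also polynomially equivalent to improper agnostic sparse linear regression with bounded labels. The equivalence holds for nulls arbitrarily close to diagonally dominant, whereas diagonally dominant nulls are easy.

## 1 Introduction

An estimation problem has an *information-computation gap* if efficient algorithms need many more samples than exhaustive search. Evidence for a gap usually comes from a related distinguishing problem, which is simpler to analyze. This approach can succeed only if the distinguishing problem retains the difficulty of estimation.

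For planted clique, reductions from search to decision show that it does [AAK+07, HS24]. This paper gives such a reduction for Gaussian Graphical Models.

### 1.1 Model

**Definition 1.1** (Gaussian graphical model). We observe independent samples from $\mathcal N(0,\Theta^{-1})$, where $\Theta\in\mathbb R^{p\times p}$ is positive definite. The model is *$d$-sparse* if each row of $\Theta$ has at most $d$ nonzero entries. Its graph has an edge $ij$ whenever $i\ne j$ and $\Theta_{ij}\neq0$. The *strength* of this edge is $|\rho_{ij}|$, where
$$\rho_{ij}:=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$$
is the partial correlation up to sign. The model is *$\kappa$-nondegenerate* if every edge has strength at least $\kappa$.

Algorithms are randomized real-RAM programs. Arithmetic, square roots, comparisons, and uniform or Gaussian draws have unit cost. When an algorithm outputs a predictor, its time bound also covers evaluating the predictor. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

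### 1.2 Overview of techniques

A tester must be given its null exactly, and a few samples cannot determine an unknown covariance. We therefore build the null from the samples themselves.

1. Any integer matrix can be written into a degree-three GGM, viewed as a noisy linear circuit.
2. We average labelled examples in groups, flip each average by a secret sign, and write the result into the null. If the labels correlate with a sparse linear function, the secret signs let us simulate a sparse alternative without knowing its support. If the labels are random, the same simulation is close to the null.
3. The derivative of the resulting acceptance probability is a weak predictor, which we boost.
4. We estimate conditional variances by predicting noise that we add ourselves. This makes the sample size almost independent of the condition number.

### 1.3 Problem and goals

Below, $\kappa,\varepsilon,\delta\in(0,1/2]$. The integer $L$ plays the role of a bit length. We always take $L\ge\log_2(p/\kappa)$ in Problem 1.2 and $L\ge\log_2(p/\varepsilon)$ in Problem 1.3.

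**Problem 1.2** (Entrywise estimation). Given samples from an unknown $d$-sparse GGM whose precision matrix has eigenvalues in $[2^{-L},2^L]$, estimate every $\rho_{ij}$ within $\kappa$, with probability at least $0.9$.

For a $\kappa$-nondegenerate model, accuracy $\kappa/3$ recovers the graph exactly.

**Problem 1.3** (Agnostic sparse regression). We are given samples from any distribution of $(x,y)\in\mathbb R^p\times[-1,1]$ with $\mathbb E\|x\|^2\le2^L$. Write $R(f)=\mathbb E(y-f(x))^2$. Let $\mathrm{OPT}$ be the least risk of $x\mapsto\langle v,x\rangle$ over $k$-sparse $v$ with $\|v\|_1\le2^L$. With probability $1-\delta$, output a function $f:\mathbb R^p\to[-1,1]$, not necessarily linear, with $R(f)\le\mathrm{OPT}+\varepsilon$.

Fix an integer $W\ge2$. A positive definite matrix $\Theta\in\mathbb Z^{P\times P}$ is *$W$-admissible* if:

- its graph has maximum degree at most three;
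- its entries are at most $3W$ in absolute value, so that it is $1/(3W)$-nondegenerate;
- $\sum_{j\ne i}|\Theta_{ij}|\le(1+1/W)\,\Theta_{ii}$ for every $i$;
- its first two rows are $e_1^\top$ and $e_2^\top$.

**Problem 1.4** (One-edge test $\mathcal T_W(P,s)$). Given a $W$-admissible $\Theta$ and samples, distinguish
$$H_0:\ \mathcal N(0,\Theta^{-1})\qquad\text{from}\qquad H_u:\ \mathcal N\big(0,(\Theta+uu^\top)^{-1}\big).$$
Here $u\in[-1,1]^P$ is unknown, has at most $s$ nonzero entries, and satisfies $u_1=u_2=1$. Both error probabilities must be at most $0.1$, for every such $\Theta$ and $u$.

Thus $\rho_{12}=0$ under $H_0$ and $\rho_{12}=1/2$ under $H_u$. We impose no lower bound on the other new edges. Under $H_u$ the variance of $\langle u,x\rangle$ is at most a third of its null value. Exhaustive search over supports therefore solves the problem with $O(s\log P)$ samples.

Question 1.5 of [Rus21] asks whether general GGMs can be learned in time $p^{o(d)}$ from few samples. We read its sample bound as $\mathrm{poly}(d,\log p,1/\kappa)$, since polynomially many samples in $p$ allow one to invert the sample covariance. That paper finds no gap for well-conditioned or diagonally dominant nulls. It leaves open whether the cause is the choice of matrices or the use of a fixed null, and its Section 5.3 expects a fixed null to be insufficient.

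**Question 1.5.** Can testing against a known null be easy while estimation is hard?

### 1.4 Organization and summary of results

Section 2 collects the tools and Section 3 discusses earlier work. Section 4 answers Question 1.5 in the negative for Problem 1.4.

**Theorem 1.6** (Theorem 4.7, *informal*). *If $P\ge Cm^4pL$, then a tester for $\mathcal T_W(P,2d+2)$ with $m$ samples solves Problem 1.2, with polynomial overhead in time, from*
$$O\big(\log(pL)/\kappa^2\big)+\tilde O(m^6/\kappa)\quad\text{samples}.$$

The tester affects only the term of order $1/\kappa$. For $L\le\mathrm{poly}(p)$, the leading term has the order of the information-theoretic lower bound [WWR10].

**Theorem 1.7** (Theorem 4.8, *informal*). *Fix $W\ge2$. If one of Problems 1.2, 1.3 and 1.4 has a polynomial-time algorithm whose sample size is polynomial in the sparsity and the inverse accuracy, and polylogarithmic in the dimension and $L$, then all three do.*

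Any superpolynomial sample lower bound for efficient graph recovery therefore also holds for the one-edge test. Section 5 shows that the test becomes easy when the null is exactly diagonally dominant, and states what remains open.

## 2 Techniques

### 2.1 Rank-one Gaussian perturbations

For $\omega\in\mathbb R^P$, let $D_\omega=\mathcal N(0,(I+\omega\omega^\top)^{-1})$. Let $\bar D_\omega$ be its density relative to $D_0$.

**Fact 2.1.** *If $\|\omega\|=\|\omega'\|$, then*
$$\mathbb E_{D_0}\big[\bar D_\omega\bar D_{\omega'}\big]=\Big(1-\frac{\langle\omega,\omega'\rangle^2}{(1+\|\omega\|^2)^2}\Big)^{-1/2}.$$

*Proof.* Gaussian integration gives $(1+\|\omega\|^2)\det(I+\omega\omega^\top+\omega'\omega'^\top)^{-1/2}$. The determinant equals $(1+\|\omega\|^2)^2-\langle\omega,\omega'\rangle^2$. □

This is the rank-one case of the identity used in [BBH+20] and [Rus21, Corollary 4.3].

**Fact 2.2.** *For every $\omega$ and every $\zeta$ with $\|\zeta\|\le1/6$,*
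$$\mathrm{TV}\big(D_\omega^{\otimes m},D_{\omega+\zeta}^{\otimes m}\big)\le\tfrac32\sqrt m\,\|\zeta\|.$$

*Proof.* Put $K=I+\omega\omega^\top$ and $E=K^{-1/2}(\omega\zeta^\top+\zeta\omega^\top+\zeta\zeta^\top)K^{-1/2}$. Since $\|K^{-1/2}\omega\|\le1$ and $K\succeq I$, we have $\|E\|_F\le3\|\zeta\|\le1/2$. If $\mu_i$ are the eigenvalues of $E$, then
$$\mathrm{KL}(D_\omega\|D_{\omega+\zeta})=\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\tfrac92\|\zeta\|^2.$$
Apply Pinsker's inequality to the product measures. □

### 2.2 Refutation

**Definition 2.3.** A *$(k,V,L)$-refuter* is an algorithm that reads $n$ pairs $(x_j,w_j)\in\mathbb R^p\times\{\pm1\}$ and has two properties.

- **Soundness.** For any fixed $x_1,\dots,x_n$ and independent uniform labels, it accepts with probability at most $0.15$.
- **Completeness.** It accepts with probability at least $0.85$ if the pairs are i.i.d., $\mathbb E\|x\|^2\le4^L$, and some $k$-sparse $v$ with $\|v\|_1\le2^L$ satisfies
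$$\mathbb E[w\langle v,x\rangle]=1,\qquad \mathbb E\langle v,x\rangle^2\le V.$$

**Fact 2.4.** *Let $\phi:\{\pm1\}^n\to[0,1]$, and let $\Phi(\mu)=\mathbb E\phi(w)$, where the $w_i$ are independent with means $\mu_i$. Then $\partial_i\Phi$ does not depend on $\mu_i$, and $\|\nabla\Phi(\mu)\|^2\le1/3$ on $[-1/2,1/2]^n$.*

*Proof.* The function $\Phi$ is multilinear. The variables $(w_i-\mu_i)/\sqrt{1-\mu_i^2}$ are centered and orthonormal, and their inner products with $\phi$ are $\sqrt{1-\mu_i^2}\,\partial_i\Phi$. Bessel's inequality gives $\frac34\|\nabla\Phi\|^2\le\operatorname{Var}\phi\le\frac14$. □

## 3 Related Work

### 3.1 GGM: sample complexity and algorithms

Graph recovery requires $\Omega(\log p/\kappa^2)$ samples [WWR10]. Without any eigenvalue assumption, $O(d\log p/\kappa^2)$ samples suffice in time $p^{O(d)}$ [MVL20]. Polynomial-time algorithms without such assumptions are known for attractive and walk-summable models [KKMM20].

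Reducing GGM estimation to sparse regression goes back to [MB06]. Ren, Sun, Zhang and Zhou [RSZZ15] regress each pair of variables on the others to obtain entrywise estimates under a bounded spectrum. We use their pairwise scheme.

### 3.2 GGM: evidence for a gap

Fixed-null problems were studied with low-degree methods in [BBH+20, Rus21]. Kelner, Koehler, Meka and Rohatgi [KKMR24] give low-degree evidence that efficient learning needs about $d^2$ samples, using a negative spike in the identity. Buhai, Ding and Tiegel [BDT24] independently use this spike for improper regression. In both papers the reduction turns a learner into a tester. Ours goes in the opposite direction.

The paper [KKMR24] also gives an efficient test of the empty graph against sparse models with at least one strong edge. By Theorem 4.8, extending that test to all admissible nulls would solve the general learning problem.

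### 3.3 Ideas used in the reduction

The equivalence of learning and refutation is due to Vadhan [Vad17] and to Kothari and Livni [KL18]. It combines a hybrid argument [Yao82] with boosting (in the agnostic case, [KK09]). Section 4.3 adapts it to square loss, and Fact 2.4 supplies the fast rate.

Those refuters must work on examples from the learner's own distribution. The main new step here, Theorem 4.2, builds such a refuter from a test that works only on Gaussian data with a known null.

Our circuit is similar in spirit to the encoding of general linear systems by slight generalizations of Laplacian systems [KZ17]. Predicting added noise is the idea behind denoising score matching [Vin11].

## 4 Proofs of results

Throughout this section, the tester uses $m$ samples and halts within time $t$ on every input.

### 4.1 Choice of the null distribution

**Lemma 4.1.** *Let $A\in\mathbb Z^{r\times p}$ have entries at most $4^\ell$ in absolute value, where $\ell\ge1$, and let $P\ge Cr^2p\ell$. In time $\mathrm{poly}(P)$ one can deterministically construct:*

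- *a $W$-admissible $\Theta\in\mathbb Z^{P\times P}$ and a matrix $F$ with $FF^\top=\Theta^{-1}$;*
- *a matrix $Q\in\mathbb R^{P\times r}$ whose columns are orthonormal and orthogonal to $e_1,e_2$;*
- *a number $\tau\ge1$ and distinct vertices $o_1,\dots,o_p\notin\{1,2\}$,*

*such that $F^\top e_1=e_1$, $F^\top e_2=e_2$, and*
$$\big\|\tau^{-1}F^\top e_{o_j}-QAe_j\big\|\le1\qquad\text{for all }j.\tag{4.1}$$

*Proof.* We build an acyclic circuit with one variable $x_a$ per gate. Each gate has an operation $\mathrm{op}_a$ on its parents and a weight $\Lambda_a$.

| Gate | $\mathrm{op}_a(x)$ | $\Lambda_a$ |
|---|---|---|
| source | $0$ | $1$ |
| copy | $x_b$ | $W$ |
| doubler | $2x_b$ | $1$ |
| adder | $x_b\pm x_{b'}$ | $1$ |

*The circuit.* By binary expansion, $O(rp\ell)$ doublings, sums and differences compute $z\mapsto A^\top z$. Insert copy gates, using binary trees for fan-out, so that:

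- each doubler and adder has exactly one child, which is a copy gate;
- the parents of a doubler or adder are distinct copy gates with no other child;
- each copy gate has at most two children;
- the inputs and the outputs $o_1,\dots,o_p$ are distinct copy gates.

The result has $S=O(rp\ell)$ gates. Feed each of its $r$ inputs from a separate *amplifier*. This is a path source, copy, doubler, copy, …, doubler, copy, which contains $2S$ doublers and ends at that input. There are now $O(rS)$ gates. Add isolated sources, including vertices $1$ and $2$, to reach $P$ gates.

Define $\Theta$ by
$$x^\top\Theta x=\sum_a\Lambda_a\big(x_a-\mathrm{op}_a(x)\big)^2.$$
Then $\Theta=M^\top\Lambda M$, where $\Lambda$ is diagonal and $M$ is unit triangular in a topological order. Put $F=M^{-1}\Lambda^{-1/2}$.

*Admissibility.* A copy or doubler term creates one edge, and an adder term creates a triangle. By the rules above, no two terms share an edge and every degree is at most three. All entries are at most $\max(3W,W+4)=3W$ in absolute value.

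Consider the excess $\sum_{j\ne i}|\Theta_{ij}|-\Theta_{ii}$. A copy term contributes zero to it, and any other term contributes at most one. Each vertex lies in at most one term that is not a copy term. Each non-isolated vertex also lies in a copy term, so its diagonal entry is at least $W$. Hence the excess is at most $\Theta_{ii}/W$.

*Accuracy.* The vector $x=Fg$ solves $x_a=\mathrm{op}_a(x)+g_a/\sqrt{\Lambda_a}$. The $i$th input therefore equals $\tau\langle q_i,g\rangle$, where $q_i$ is a unit vector supported on the $i$th amplifier. The factor $\tau\ge4^S$ is the same for all $i$. Let $Q$ have columns $q_i$. Then
$$x_{o_j}=\tau\langle QAe_j,g\rangle+\langle\nu_j,g\rangle,$$
where $\nu_j$ collects the noise of at most $S$ gates. Each gate at most doubles the largest coefficient of a given noise variable. Thus $\|\nu_j\|\le\sqrt S\,2^S\le\tau$, which proves (4.1). □

### 4.2 From testing to refutation

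**Theorem 4.2.** *Let $P\ge Cm^4pL$ and $V\ge1$. A tester for $\mathcal T_W(P,k+2)$ gives a $(k,V,L)$-refuter on $\mathbb R^p$ with $n=O(m^3V)$ examples and running time $t+\mathrm{poly}(P,V)$.*

*Proof.* With $C_0=10^8$, set
$$r=\lceil C_0m^{3/2}\rceil,\quad N=\lceil C_0m^{3/2}V\rceil,\quad \lambda=10m^{1/4},\quad \ell=L+\lceil\log_2(C_0m)\rceil,$$
and $n=rN$. The assumption on $P$ allows us to use Lemma 4.1.

> **Procedure: refutation from a one-edge test**
>
> 1. Split the examples into $r$ groups of size $N$. Let $a_i$ be the average of $w_jx_j$ over group $i$.
> 2. Obtain $\hat a_i$ by rounding each coordinate of $2^\ell a_i$ toward zero to an integer and clipping it to $[-4^\ell,4^\ell]$.
> 3. Draw uniform $\xi\in\{\pm1\}^r$. Let $A$ have rows $\xi_i\hat a_i$, and construct $\Theta,F,Q$ from $A$.
> 4. Put $\omega_\xi=e_1+e_2+\lambda r^{-1/2}Q\xi$ and draw $g_1,\dots,g_m\sim D_{\omega_\xi}$.
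> 5. Run the tester on $\Theta$ and $Fg_1,\dots,Fg_m$. Accept if it rejects $H_0$.

*Soundness.* Fix the $x_j$ and let the labels be uniform. The vectors $\hat a_i$ are independent. They are also symmetric, because the map in step 2 is odd. Hence $\xi$ is independent of $A$.

Condition on $A$. The $g_j$ have joint law $\mathbb E_\xi D_{\omega_\xi}^{\otimes m}$, while $H_0$ corresponds to $D_0^{\otimes m}$. Let $\xi'$ be an independent copy of $\xi$ and put $Z=\langle\xi,\xi'\rangle/r$. By Fact 2.1, the $\chi^2$-divergence between these laws satisfies
$$1+\chi^2=\mathbb E(1-U^2)^{-m/2},\qquad U=\frac{2+\lambda^2Z}{3+\lambda^2}.$$

If $|Z|\le1/2$, then $|U|\le2/\lambda^2+|Z|\le0.52$, so
$$(1-U^2)^{-m/2}\le e^{mU^2}\le e^{0.0008+2mZ^2}.$$
The event $|Z|>1/2$ has probability at most $2e^{-r/8}$, and we always have $1-U^2\ge1/(3+\lambda^2)$. Since $Z$ is sub-Gaussian with variance proxy $1/r$,
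$$1+\chi^2\le e^{0.0008}(1-4m/r)^{-1/2}+2e^{-r/8}(3+\lambda^2)^{m/2}\le1.01.$$
The total variation distance is therefore at most $0.05$. The procedure accepts with probability at most $0.15$.

*Completeness.* Let $v$ be as in Definition 2.3. Each $\langle v,a_i\rangle$ has mean one and variance at most $V/N$. Also $\mathbb E\|a_i\|^2\le4^L$ and $r4^{L-\ell}\le0.01$. By Markov's inequality, with probability at least $0.98$ no clipping occurs and
$$\frac1r\sum_i\big(\langle v,a_i\rangle-1\big)^2\le\frac{100V}N.$$

Fix examples with these two properties, and fix $\xi$. For the analysis only, define
$$u=e_1+e_2+\frac{\lambda2^{-\ell}}{\tau\sqrt r}\sum_jv_je_{o_j}.$$
This vector is $(k+2)$-sparse and has entries in $[-1,1]$, so it is a valid alternative. Since $F^\top(\Theta+uu^\top)F=I+(F^\top u)(F^\top u)^\top$, the hypothesis $H_u$ corresponds to $g\sim D_{F^\top u}$.

Rounding gives $|2^{-\ell}(Av)_i-\xi_i\langle v,a_i\rangle|\le2^{L-\ell}$. Together with (4.1), this yields
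$$\|F^\top u-\omega_\xi\|\le\frac{\lambda}{\sqrt r}\|2^{-\ell}Av-\xi\|+\lambda2^{L-\ell}\le\lambda\Big(10\sqrt{V/N}+2\cdot2^{L-\ell}\Big)\le\frac{0.02}{\sqrt m}.$$
By Fact 2.2, the tester's samples are within total variation distance $0.03$ of $H_u$. The procedure accepts with probability at least $0.9-0.03-0.02=0.85$. □

### 4.3 From refutation to regression

In this subsection we work in the setting of Problem 1.3. We assume a tester for $\mathcal T_W(P,k+3)$ with $P\ge Cm^4pL$. Let $R_*$ be the risk of $\mathbb E[y\mid x]$, so that
$$R(f)-R_*=\mathbb E\big(f(x)-\mathbb E[y\mid x]\big)^2.$$

**Lemma 4.3** (One step). *There is $n=\Theta(m^3/\varepsilon)$ with the following property. From $f:\mathbb R^p\to[-1,1]$ and $n$ fresh examples, one can construct a random $f':\mathbb R^p\to[-1,1]$ such that*
$$R(f)\ge\mathrm{OPT}+\varepsilon\quad\Longrightarrow\quad\mathbb E\,R(f')\le R(f)-4/n.$$
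*Given $f(x)$, evaluating $f'(x)$ takes $2n$ runs of the refuter.*

*Proof.* Append the current prediction as a feature, $\tilde x=(x,f(x))$. Put $z=(y-f(x))/4\in[-1/2,1/2]$. Given $(x,y)$, let $w\in\{\pm1\}$ have mean $z$.

Let $v$ attain $\mathrm{OPT}$ and put $b=\langle v,x\rangle-f(x)$. Assume $R(f)\ge\mathrm{OPT}+\varepsilon$. Expanding $\mathrm{OPT}=\mathbb E(4z-b)^2$ gives
$$\gamma:=\mathbb E[wb]=\mathbb E[zb]\ge(\varepsilon+\mathbb Eb^2)/8.$$
Hence $\tilde v=(v,-1)/\gamma$ is $(k+1)$-sparse and satisfies
$$\mathbb E[w\langle\tilde v,\tilde x\rangle]=1,\qquad\mathbb E\langle\tilde v,\tilde x\rangle^2\le16/\varepsilon,\qquad\|\tilde v\|_1\le2^{O(L)}.$$

Take the $(k+1,16/\varepsilon,O(L))$-refuter of Theorem 4.2, and let $n$ be its sample size. Let $\Phi(X,\mu)$ be its acceptance probability on features $X=(\tilde x_1,\dots,\tilde x_n)$ and independent labels with means $\mu$. For i.i.d. examples and $\mathbf z=(z_1,\dots,z_n)$, completeness and soundness give
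$$0.7\le\mathbb E\big[\Phi(X,\mathbf z)-\Phi(X,0)\big]=\int_0^1\sum_{i=1}^n\mathbb E\big[z_i\,\partial_i\Phi(X,\theta\mathbf z)\big]\,d\theta,\tag{4.2}$$
where $\partial_i$ is the derivative in $\mu_i$.

Draw $\theta\in[0,1]$ and $i\in[n]$ uniformly, and fill all positions other than $i$ with fresh examples. For a new point $x$, place $\tilde x$ in position $i$ and define $H(x)=\partial_i\Phi(X,\theta\mathbf z)$. By Fact 2.4, this does not depend on the label of $x$. Averaging over the construction and a new example, (4.2) and Fact 2.4 give
$$\mathbb E[zH(x)]\ge0.7/n,\qquad\mathbb EH(x)^2\le1/(3n).$$

To estimate $H(x)$, draw the other labels with means $\theta z_j$ and run the refuter once with $w_i=1$ and once with $w_i=-1$. Half the difference of the two acceptance indicators has mean $H(x)$ and lies in $[-1/2,1/2]$. Let $h(x)$ be the average of $n$ independent repetitions. Draw all their randomness in advance, so that $h$ is a fixed function. Then
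$$\mathbb E[zh(x)]\ge0.7/n,\qquad\mathbb Eh(x)^2\le\frac1{3n}+\frac1{4n}\le\frac1n.$$

Let $f'$ be $f+h$ clipped to $[-1,1]$. Clipping cannot increase the loss, so
$$\mathbb ER(f')\le R(f)-8\,\mathbb E[zh]+\mathbb Eh^2\le R(f)-4/n.\qquad\square$$

**Lemma 4.4** (Many steps). *Let $\varepsilon\le\Delta\le1$, and let $f_0:\mathbb R^p\to[-1,1]$ satisfy $R(f_0)\le R_*+\Delta$. From*
$$O\Big(\frac{m^6\Delta}{\varepsilon^2}\log\frac{2\Delta}{\varepsilon\delta}\Big)$$
*examples, one can find $f$ with $R(f)\le\mathrm{OPT}+2\varepsilon$ with probability $1-\delta$.*

*Proof.* Apply Lemma 4.3 for $T=\lceil n\Delta\rceil$ steps to obtain $f_0,\dots,f_T$. Let $J$ be the first index with $R(f_J)<\mathrm{OPT}+\varepsilon$, or $J=\infty$ if there is none. Summing the expected decreases before $J$ gives
$$\frac4n\,\mathbb E\min(J,T)\le R(f_0)-R_*\le\Delta.$$
Thus $\Pr[J>T]\le1/4$. Make $O(\log(2/\delta))$ independent runs and keep all iterates as candidates. With probability $1-\delta/2$, the best candidate $f^\circ$ has $R(f^\circ)\le\mathrm{OPT}+\varepsilon$. It always has $R(f^\circ)\le R_*+\Delta$.

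Output the candidate with the least empirical risk on $n'$ fresh examples. Consider a candidate $f$ with $e:=R(f)-R(f^\circ)\ge\varepsilon$. The difference between the losses of $f$ and $f^\circ$ is bounded by $4$ in absolute value. Its variance is at most
$$16\,\mathbb E(f-f^\circ)^2\le32\big(R(f)+R(f^\circ)-2R_*\big)\le32(e+2\Delta).$$
By Bernstein's inequality, $f$ is selected with probability at most $\exp(-cn'\varepsilon^2/\Delta)$. A union bound shows that $n'=O(\Delta\varepsilon^{-2}\log(2T/\delta))$ suffices. The runs themselves use $O(nT\log(2/\delta))$ examples. □

**Theorem 4.5.** *Let $P\ge Cm^4pL$, and suppose that $\mathcal T_W(P,k+3)$ has a tester with $m$ samples and time $t$. In time $t\cdot\mathrm{poly}(P,1/\varepsilon,\log(1/\delta))$, and with probability $1-\delta$, one can achieve:*

1. *$R(f)\le\mathrm{OPT}+\varepsilon$, from $O\big(m^6\varepsilon^{-2}\log\frac1{\varepsilon\delta}\big)$ examples;*
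2. *$R(f)\le R_*+4\varepsilon$, from $O\big(m^6\varepsilon^{-1}\log\frac1{\varepsilon\delta}\big)$ examples, provided that $\mathrm{OPT}\le R_*+\varepsilon$.*

*Proof.* For the first claim, apply Lemma 4.4 with $f_0=0$, $\Delta=1$ and accuracy $\varepsilon/2$.

For the second, start from the same $f_0$ and $\Delta$. While $\Delta>4\varepsilon$, apply the lemma with accuracy $\Delta/8$. The new risk is at most $\mathrm{OPT}+\Delta/4\le R_*+\Delta/2$, so we may halve $\Delta$. Give each phase failure probability $\delta/\lceil\log_2(1/\varepsilon)\rceil$. A phase uses $O(m^6\Delta^{-1}\log\frac1{\varepsilon\delta})$ examples, and these costs form a geometric series.

The final predictor is evaluated by computing its iterates in order, with the training features of each step stored. This gives the time bound. □

### 4.4 From regression to estimation

Regressing a coordinate directly on the others is not enough. Theorem 4.5 controls the error relative to the scale of the label, and the conditional variance may be exponentially smaller. We therefore use a different label.

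**Lemma 4.6.** *Suppose that a regression algorithm for sparsity $2d-1$, dimension at most $p$ and bit length $O(L)$ attains $R(f)\le R_*+4\varepsilon$ with probability $1-\delta$ from $n(\varepsilon,\delta)$ examples, whenever $\mathrm{OPT}\le R_*+\varepsilon$. Then Problem 1.2 can be solved with polynomial overhead in time from*
$$O\big(\log(pL)/\kappa^2\big)+2n(\varepsilon,\delta)$$
*samples, where $\varepsilon=\Theta(\kappa/\log(1/\kappa))$ and $\delta=\Theta(1/(p^2L))$.*

*Proof.* Let $\alpha=c\kappa$ for a small constant $c$.

*Step 1: one conditional variance.* Let $(X,Y)$ be centered and jointly Gaussian, with $\mathbb E[Y\mid X]=\langle\beta,X\rangle$ and $\operatorname{Var}(Y\mid X)=\sigma^2$. Assume that $\beta$ is $(2d-2)$-sparse and that $\mathbb E\|X\|^2$, $\|\beta\|_1$, $\sigma$ and $1/\sigma$ are at most $2^{O(L)}$. We estimate $\sigma^2$ within a factor $1\pm O(\alpha)$.

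Let $\eta$ range over the $O(L)$ powers of two that cover the possible values of $\sigma$. For each sample, draw an independent $g\sim\mathcal N(0,1)$. Use $X^\eta=(X,Y+\eta g)$ as features and $g$ as label. Then
$$f^*:=\mathbb E[g\mid X^\eta]=\frac{\eta\,(Y+\eta g-\langle\beta,X\rangle)}{\sigma^2+\eta^2},\qquad\varphi_\eta:=\mathbb E(g-f^*)^2=\frac{\sigma^2}{\sigma^2+\eta^2}.$$
The function $f^*$ is $(2d-1)$-sparse and linear, with coefficients of $\ell_1$-norm $2^{O(L)}$.

Clip $g$ to $\bar g\in[-B,B]$, where $B=\Theta(\sqrt{\log(1/\alpha)})$ is at least one and is chosen so that $\mathbb E(g-\bar g)^2\le\alpha$. Jensen's inequality gives $\mathbb E(\mathbb E[\bar g\mid X^\eta]-f^*)^2\le\alpha$. So the regression problem with label $\bar g/B$ satisfies $\mathrm{OPT}\le R_*+\varepsilon$ for $\varepsilon=\alpha/B^2$.

Run the algorithm and multiply its output by $B$. When it succeeds, we obtain $f$ with $|f|\le B$ and
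$$\mathbb E(f-f^*)^2\le(2\sqrt\alpha+\sqrt\alpha)^2=9\alpha.$$
By orthogonality of conditional expectation,
$$\varphi_\eta\le\mathbb E(g-f)^2\le\varphi_\eta+9\alpha.$$

Splitting according to whether $|f|\le2|f^*|$ gives $f^4\le16(f^*)^4+4B^2(f-f^*)^2$. Since $f^*$ is Gaussian with variance at most one and $B^2\alpha=O(1)$, we get $\mathbb E(g-f)^4=O(1)$. A median of means on $O(\alpha^{-2}\log(1/\delta))$ fresh samples thus gives $\hat\varphi_\eta$ with $|\hat\varphi_\eta-\varphi_\eta|\le10\alpha$, except with probability $\delta$.

Use the same training and validation samples for all $\eta$, and suppose that every estimate succeeds. Some $\eta$ is within a factor $\sqrt2$ of $\sigma$, and it has $\varphi_\eta\in[1/3,2/3]$. We can therefore choose an $\eta$ with $\hat\varphi_\eta\in[1/4,3/4]$. Any such choice satisfies
$$\hat\sigma^2:=\eta^2\frac{\hat\varphi_\eta}{1-\hat\varphi_\eta}=(1\pm O(\alpha))\,\sigma^2.$$

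*Step 2: all partial correlations.* Let $x\sim\mathcal N(0,\Theta^{-1})$. For $I=\{i,j\}$, put $X=x_{I^c}$. Given $X$, the pair $x_I$ has mean $-(\Theta_{II})^{-1}\Theta_{II^c}X$ and covariance $(\Theta_{II})^{-1}$. The mean involves at most $2d-2$ coordinates, and the conditional correlation is $-\rho_{ij}$.

Apply Step 1 with $Y=x_i$ and with $Y=x_j$ to obtain $\hat\sigma_i$ and $\hat\sigma_j$. On fresh samples, apply it again with $Y=x_i/\hat\sigma_i+x_j/\hat\sigma_j$. This variable has
$$\operatorname{Var}(Y\mid X)=2-2\rho_{ij}\pm O(\alpha),$$
so we obtain $\rho_{ij}$ within $O(\alpha)\le\kappa$. In all three applications, the bounds $2^{O(L)}$ follow from the eigenvalue bounds on $\Theta$ and from $p\le2^L$.

All pairs share the same two batches of samples. A union bound over the $O(p^2L)$ regressions and validations completes the proof. □

### 4.5 The equivalence

**Theorem 4.7** (Testing implies estimation). *There is an absolute constant $C$ with the following property. Let $W\ge2$ and $P\ge Cm^4pL$. If $\mathcal T_W(P,2d+2)$ has a tester with $m$ samples and time $t$, then Problem 1.2 can be solved in time $t\cdot\mathrm{poly}(P,1/\kappa)$ from*
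$$O\left(\frac{\log(pL)}{\kappa^2}+\frac{m^6\log^2(pL/\kappa)}{\kappa}\right)$$
*samples.*

*Proof.* Use the second part of Theorem 4.5, with $k=2d-1$, in Lemma 4.6. □

Call an algorithm *efficient* if it meets the following bounds.

| Problem | Samples | Time |
|---|---|---|
| One-edge test | $\mathrm{poly}(s,\log P)$ | $\mathrm{poly}(P)$ |
| Entrywise estimation | $\mathrm{poly}(d,\log(pL),1/\kappa)$ | $\mathrm{poly}(p,L,1/\kappa)$ |
| Agnostic regression | $\mathrm{poly}(k,\log(pL/\delta),1/\varepsilon)$ | $\mathrm{poly}(p,L,1/\varepsilon,\log(1/\delta))$ |

**Theorem 4.8.** *Fix $W\ge2$. Either all three problems have efficient algorithms or none does. The same holds if the three running times may be multiplied by $P^{o(s)}$, $(pL)^{o(d)}$ and $(pL)^{o(k)}$, respectively.*

*Proof.* *Testing implies regression.* Take $P=(pL)^a$ for a large constant $a$. Since $k\le p$ and $m=\mathrm{poly}(k,\log P)$, we have $P\ge Cm^4pL$. Apply the first part of Theorem 4.5.

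*Regression implies estimation.* An algorithm for Problem 1.3 satisfies the hypothesis of Lemma 4.6.

*Estimation implies testing.* An admissible $\Theta$ has largest eigenvalue at most $12W$ and determinant at least one. Hence $\Theta$ and $\Theta+uu^\top$ both have spectrum in $[(12W)^{-P},12W+s]$. Both are $(s+3)$-sparse. Estimate $\rho_{12}$ within $1/5$, with $L=O(P)$, and compare the estimate with $1/4$.

Each reduction changes the sparsity by at most a constant factor, and changes the dimension and $L$ polynomially. This proves the second statement as well. □

**Corollary 4.9.** *Suppose that the one-edge test has an efficient algorithm, and let $L\le\mathrm{poly}(p)$. Then there is a constant $a$ such that, for $\kappa\le(d\log p)^{-a}$, the graph of every $d$-sparse $\kappa$-nondegenerate GGM with spectrum in $[2^{-L},2^L]$ can be recovered with probability $0.9$ in time $\mathrm{poly}(p,1/\kappa)$ from $O(\log p/\kappa^2)$ samples.*

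*Proof.* Apply Theorem 4.7 with accuracy $\kappa/3$, $P=\mathrm{poly}(p)$ and $m=\mathrm{poly}(d,\log p)$. For large $a$ the first term dominates. □

## 5 Limits of the equivalence

### 5.1 Diagonally dominant precision matrices

Theorem 4.8 holds for every fixed $W$, so the nulls can be arbitrarily close to diagonally dominant. A short argument shows that exact dominance makes the test easy. Like [KKMM20], it uses closure under Schur complements.

**Proposition 5.1.** *If the null in Problem 1.4 satisfies $\sum_{j\ne i}|\Theta_{ij}|\le\Theta_{ii}$ for all $i$, then $O(s^4\log P)$ samples suffice in polynomial time.*

*Proof.* Let $\Sigma=\Theta^{-1}$, $S=\operatorname{supp}u$ and $q=u^\top\Sigma u\ge2$. The matrix $K=(\Sigma_{SS})^{-1}$ is a Schur complement of $\Theta$, so it is diagonally dominant [CM79]. Thus $K=\sum_hb_hb_h^\top$ with at most $s^2$ terms, where each $b_h$ is a multiple of some $e_i$ or $e_i\pm e_j$. We have
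$$\sum_h\langle b_h,\Sigma u\rangle^2=q,\qquad b_h^\top\Sigma b_h\le1,$$
where the second bound follows from $b_hb_h^\top\preceq K$.

Under $H_u$ the covariance is $\Sigma-\Sigma uu^\top\Sigma/(1+q)$. So one of the $P^2$ statistics $x_i$, $x_i\pm x_j$ loses at least a fraction $2/(3s^2)$ of its null variance. Reject if some empirical variance falls below its null value by a fraction $1/(3s^2)$. Chi-square tail bounds and a union bound give the claim. □

### 5.2 Future work: alternatives without weak edges

The alternatives in Theorem 4.2 contain weak edges in addition to the strong edge $12$. We do not show that a tester suffices if it works only when every edge of the alternative is strong. Similarly, nondegenerate graph recovery reduces to our three problems, but we give no reduction back to it.

The reductions concern general algorithms, and we do not claim that they preserve the degree of a polynomial test. We have not optimized the exponent $6$.

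## 6 Conclusion

Testing one strong edge against a known degree-three null, with other weak edges allowed, is polynomially equivalent to estimating the partial correlations of an arbitrary sparse GGM. For this form of the test, the choice left open in [Rus21] is settled. Fixing the null costs at most a polynomial factor, while diagonal dominance removes any superpolynomial gap.

We do not decide whether the three equivalent problems are efficiently solvable. An efficient one-edge tester would solve all of them, and a superpolynomial sample lower bound for efficient graph recovery would make all of them hard.

## References

[AAK+07] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, N. Xie, *Testing k-wise and almost k-wise independence*, STOC 2007.

[BBH+20] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm, *Statistical query algorithms and low-degree tests are almost equivalent*, arXiv:2009.06107.

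[BDT24] R.-D. Buhai, J. Ding, S. Tiegel, *Computational-statistical gaps for improper learning in sparse linear regression*, arXiv:2402.14103.

[CM79] D. Carlson, T. Markham, *Schur complements of diagonally dominant matrices*, Czechoslovak Math. J. 29 (1979).

[HS24] S. Hirahara, N. Shimizu, *Planted clique conjectures are equivalent*, STOC 2024.

[KK09] A. Kalai, V. Kanade, *Potential-based agnostic boosting*, NIPS 2009.

[KKMM20] J. Kelner, F. Koehler, R. Meka, A. Moitra, *Learning some popular Gaussian graphical models without condition number bounds*, NeurIPS 2020.

[KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, *Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps*, arXiv:2402.15409.

[KL18] P. Kothari, R. Livni, *Agnostic learning by refuting*, ITCS 2018, arXiv:1709.03871.

[KZ17] R. Kyng, P. Zhang, *Hardness results for structured linear systems*, FOCS 2017.

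[MB06] N. Meinshausen, P. Bühlmann, *High-dimensional graphs and variable selection with the Lasso*, Ann. Statist. 34 (2006).

[MVL20] S. Misra, M. Vuffray, A. Lokhov, *Information theoretic optimal learning of Gaussian graphical models*, COLT 2020.

[RSZZ15] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou, *Asymptotic normality and optimalities in estimation of large Gaussian graphical models*, Ann. Statist. 43 (2015).

[Rus21] M. Russo, *Low-degree polynomials and Gaussian Graphical Models*, semester project, ETH Zürich, 2021.

[Vad17] S. Vadhan, *On learning vs. refutation*, COLT 2017.

[Vin11] P. Vincent, *A connection between score matching and denoising autoencoders*, Neural Computation 23 (2011).

[WWR10] W. Wang, M. Wainwright, K. Ramchandran, *Information-theoretic bounds on model selection for Gaussian Markov random fields*, ISIT 2010.

[Yao82] A. Yao, *Theory and applications of trapdoor functions*, FOCS 1982.
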